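# A Wald Identity for the Median and the Optimal Design of Median-based Regret

Claude

*Autonomous unpublished manuscript*

## A. Median-based Regret and Wald's Identity

When arms are ranked by their means, the regret computed from observed rewards has the same expectation as the pseudo-regret, under every policy. In this section we ask whether any regret has this property when arms are ranked by their medians.

For log-concave rewards we construct one, up to an error that does not grow with the horizon. Under a non-decreasing hazard rate alone, the smallest possible error is of order $\sqrt{KN/\log\log(N/K)}$, for $K$ arms and $N$ rounds. We also find the optimal error at every smoothness level between these two cases.

### A.1. Regret from Running Medians

An environment $\nu=(F_1,\dots,F_K)$ is played for $N\ge K\ge2$ rounds by a possibly randomised policy. Arm $i$ has median $m_i$ and is drawn $T_i(N)$ times. With $m_*=\max_i m_i$, the pseudo-regret is

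$$\overline R_N=Nm_*-\sum_{i=1}^K m_iT_i(N).$$

The supplement to *Median-based Bandits for Unbounded Rewards*, cited below as (MB), credits each draw with the current empirical median $\hat m_{i,n}$ of the arm. Its Definition 10 is

$$R_N=\sum_{n=1}^N\hat m_{*,n}-\sum_{i=1}^K\sum_{n=1}^{T_i(N)}\hat m_{i,n}.\tag{1}$$

Proposition 6 of (MB) asserts that $\mathbb E[R_N]=\mathbb E[\overline R_N]$, by Wald's identity $\mathbb E[X_1+\dots+X_\tau]=\mathbb E[X_1]\mathbb E[\tau]$ (Wald, 1944). Running medians are neither independent nor unbiased, and the equality fails by a large margin.

**Proposition 1.** *There are constants $c,C>0$ with the following property. If all arms are standard exponential and $N\ge CK$, then some policy has $\mathbb E[R_N]\le-c\sqrt{KN}$, although $\overline R_N=0$.*

### A.2. Smoothness at the Median

How well (1) can be repaired depends on the quantile function $Q=F^{-1}$ near $1/2$.

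**Definition 1** (Smoothness class)**.** *Let $\beta\in[0,1]$ and $s>0$. A continuous distribution with median $m=Q(1/2)$ belongs to $\mathcal P_\beta(s)$ if $\mathbb E|X-m|\le s$ and, for some $b\in[0,s]$,*

$$|Q(\tfrac12+u)-m-bu|\le s|u|^{1+\beta}\qquad\text{for }|u|\le\tfrac14.\tag{2}$$

For example, (2) holds for some $s$ when the density is positive and $\beta$-Hölder near $m$, with $\beta>0$. We write $\mathrm{IHR}(L)$ for the distributions on $[0,\infty)$ whose hazard rate is non-decreasing and at least $L$. This is the model of (MB) and of Zhang & Ong (2021).

**Proposition 2.** *We have $\mathrm{IHR}(L)\subset\mathcal P_0(4/L)$. A distribution with log-concave density $f$ belongs to $\mathcal P_1(4/f(m))$, with $b=1/f(m)$.*

### A.3. Wald's Identity for the Median

Let $X_1,X_2,\dots$ be i.i.d. from $F$. Stopping times may refer to any filtration $(\mathcal F_t)$ such that $X_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Our rates are expressed through

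$$g_\beta(x)=1+\frac{x^{(1-\beta)/2}}{\big(\log\log(16+x)\big)^{(1+\beta)/2}}.$$

**Theorem 1** (Wald's identity for the median)**.** *There is one sequence of statistics $W_n=W_n(X_1,\dots,X_n)$ such that, for all $\beta\in[0,1]$, $s>0$, $F\in\mathcal P_\beta(s)$ and all bounded stopping times $\tau$,*

$$\big|\mathbb E[W_\tau]-m\,\mathbb E[\tau]\big|\le C_\beta\,s\,g_\beta(\mathbb E[\tau]).\tag{3}$$

*When $\beta=1$, it also holds almost surely that*

$$W_n=nm+b\sum_{t=1}^n\big(\tfrac12-\mathbb I\{X_t\le m\}\big)+O(n^{0.48}).\tag{4}$$

Since $g_1\le2$, every log-concave distribution satisfies

$$\big|\mathbb E[W_\tau]-m\,\mathbb E[\tau]\big|\le \frac{C}{f(m)},$$

with a universal constant $C$, however large $\mathbb E[\tau]$ is. By (4), $W_n/n$ has the same first-order expansion as the sample median (Bahadur, 1966). The correction therefore leaves the limiting distribution unchanged.

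**Corollary 1** (Corrected regret)**.** *Let $W_{i,n}$ be $W_n$ computed from arm $i$, and put $\widetilde R_N=W_{*,N}-\sum_iW_{i,T_i(N)}$. If all arms lie in $\mathcal P_\beta(s)$, every policy satisfies*

$$\big|\mathbb E[\widetilde R_N]-\mathbb E[\overline R_N]\big|\le C_\beta\,sK\,g_\beta(N/K).$$

*For log-concave arms the difference is at most $C\sum_i1/f_i(m_i)$.*

### A.4. Optimal Regret Design

We compare $\widetilde R_N$ with every other way of scoring a run.

**Definition 2** (Design gap)**.** *A regret design consists of a benchmark $B(\nu)\in\mathbb R$ and a score $S$. The score is any integrable function of the observed sequence of arms and rewards. The design gap of a class $\mathcal P$ is*

$$\mathrm{Gap}(\mathcal P)=\inf_{B,S}\ \sup_{\nu\in\mathcal P^K}\ \sup_{\text{policies}}\ \big|B(\nu)-\mathbb E[S]-\mathbb E[\overline R_N]\big|.$$

**Theorem 2** (Optimal design gap)**.** *For all $\beta\in[0,1]$ and $N\ge K\ge2$,*

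$$c_\beta\,sK\,g_\beta(N/K)\le\mathrm{Gap}(\mathcal P_\beta(s))\le C_\beta\,sK\,g_\beta(N/K).$$

*The lower bound already holds for $\mathcal P_\beta(s)\cap\mathrm{IHR}(1/s)$. In particular, up to universal constants,*

$$\mathrm{Gap}(\mathrm{IHR}(L))\asymp\frac1L\sqrt{\frac{KN}{\log\log(16+N/K)}}.$$

Thus $\beta=1$ is a sharp threshold. At $\beta=1$, a logarithmic pseudo-regret bound passes to $\widetilde R_N$ with the same leading constant. For every $\beta<1$, all designs have a worst-case error polynomial in $N$. The single design $\widetilde R_N$ is optimal throughout, without knowing $\beta$, $s$ or $L$.

## B. Proof

This section proves the statements of Section A in order. The constants $c,C>0$ may change between lines and depend at most on $\beta$ and their subscripts. We use repeatedly that

$$g_\beta(x)\le C\,g_\beta(y)\max\{1,x/y\}^{1/2}\qquad(x\ge0,\ y>0).\tag{5}$$

For $x\ge y$ this follows from the definition. For $x\le y$ it holds because $g_\beta\ge1$ is either bounded or eventually increasing.

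### B.1. Proof of Proposition 1

*Proof.* For a standard exponential arm, let $S_n=\sum_{t\le n}\operatorname{sgn}(X_t-m)$. Bahadur's representation gives $\hat m_n=m+S_n/n+o_{\mathbb P}(n^{-1/2})$. By Rényi's representation (Boucheron & Thomas, 2012), $n\mathbb E(\hat m_n-m)^2$ is bounded. Hence the remainder is also $o(n^{-1/2})$ in $L^1$.

Form $P=\lfloor K/2\rfloor$ pairs of arms and let $n=\lfloor N/(3P)\rfloor$. In each pair, draw both arms $n$ times. Then draw the arm with the larger $S_n$ another $n$ times. Spread the remaining rounds so that each pair gets at most three.

After subtracting $m$ per draw, the expected credit of a pair is

$$\sum_{t=n+1}^{2n}\frac{\mathbb E\max\{S_n,S_n'\}}{t}+o(\sqrt n)=(\log2+o(1))\sqrt{n/\pi}.$$

The first sum in (1) has expectation $Nm+o(\sqrt N)$. Adding over the pairs proves the claim. □

### B.2. Proof of Proposition 2

*Proof.* In $\mathrm{IHR}(L)$ we have $Q'(u)\le1/(L(1-u))$ and $\mathbb E|X-m|\le\mathbb E[X]\le1/L$. The first claim follows with $b=0$.

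For log-concave $f$, the function $I=f\circ Q=1/Q'$ is concave, because $I'=(\log f)'\circ Q$. Write $\bar u=\min\{u,1-u\}$. Concavity and positivity give $I(u)\ge2\bar uf(m)$ and $|I'(u)|\le I(u)/\bar u$. Therefore $|Q''|\le8/f(m)$ almost everywhere on $[1/4,3/4]$, which gives (2). Finally, $\mathbb E|X-m|=\int_0^1\bar u/I(u)\,du\le1/(2f(m))$. □

### B.3. Proof of Theorem 1

We build $W$ over doubling epochs. In each epoch a smoothed median is expanded around the median of the earlier samples. The expansion contains powers of one unknown scalar, whose coefficients depend on an unknown function. Lemma 1 handles the powers, Lemma 2 bounds the coefficients, and Lemma 3 combines them. Each epoch also cancels the smoothing bias left by earlier epochs, which keeps the total error bounded at $\beta=1$.

**Lemma 1** (Powers of a mean)**.** *Let $n\ge8$. Let $\xi_1,\dots,\xi_n$ be adapted, with constant conditional mean $z$ and $|\xi_t-z|\le\sqrt n$. Put*

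$$p=\log n,\qquad \Gamma=\sqrt p+|z|,\qquad r_i=n^{1/(5(2^i-1))}.$$

*For each $i\ge1$ there are functions $A_t^i$ of $\xi_1,\dots,\xi_{t-1}$, not depending on $z$, such that $|A^i_t|\le\max_{t'}|\xi_{t'}|^i$ and, for all stopping times $\tau\le n$,*

$$\|A_t^i\|_p\le\Gamma^in^{1/5},\qquad\Big|\mathbb E\sum_{t\le\tau}(A_t^i-z^i)\Big|\le\frac{3i\,\Gamma^in}{r_i}.\tag{6}$$

*Proof.* Write $r=r_i$ and $\rho_l=r^{2^l}/n\le1$ for $1\le l\le i$. Starting from $P^0_t=1$ and $V_0^l=0$, define

$$V_t^l=(1-\rho_l)V_{t-1}^l+P_t^{l-1}\xi_t,\qquad P_t^l=\rho_lV_{t-1}^l,\qquad A_t^i=P_t^i.$$

Each $P^l_t$ is a weighted sum of earlier values $P^{l-1}_{t'}\xi_{t'}$, with total weight at most one. This gives the pathwise bound.

Martingale differences satisfy $\|\sum_tM_t\|_p^2\le(p-1)\sum_t\|M_t\|_p^2$ for $p\ge2$ (Rio, 2009). Splitting $\xi_t=(\xi_t-z)+z$ gives

$$\|V_t^l\|_p\le\Big(\sqrt{\frac{pn}{\rho_l}}+\frac{|z|}{\rho_l}\Big)\max_{t'}\|P^{l-1}_{t'}\|_p\le\frac{n\Gamma}{r^{2^{l-1}}}\max_{t'}\|P_{t'}^{l-1}\|_p.$$

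By induction, $\|P_t^l\|_p\le\Gamma^lr^{2^l-1}$ and $\|V_t^l\|_p\le\Gamma^ln/r$. Since $n^{1/p}<3$, we also have $\mathbb E\max_t|V_t^l|\le3\Gamma^ln/r$.

Optional stopping gives

$$\mathbb E[V_\tau^l]=z\,\mathbb E\sum_{t\le\tau}P_t^{l-1}-\mathbb E\sum_{t\le\tau}P_t^l.$$

Multiply by $z^{i-l}$ and sum over $l$. The right side telescopes to $\mathbb E\sum_{t\le\tau}(z^i-A_t^i)$, which proves (6). □

**Construction.** Fix an even real Schwartz function $J$ with $\int J=1$ whose Fourier transform vanishes outside $[-1,1]$. Integration by parts in the inversion formula gives $|J^{(i)}(v)|\le C_k2^i(1+|v|)^{-k}$ for all $i,k$. Write $J_\lambda(v)=\lambda J(\lambda v)$.

Let $n_0$ be a sufficiently large absolute power of two, and set $W_t=X_1+\dots+X_t$ for $t\le n_0$. For $n=n_0,2n_0,4n_0,\dots$, put

$$d=\lfloor\tfrac12\log_2\log n\rfloor,\qquad\sigma_n=\frac{\sqrt{d+1}}{200},\qquad H=2J_{\sqrt2\sigma_{2n}}-J_{\sigma_n},\qquad\Phi(v)=\int_{-\infty}^vH.$$

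Since $\sigma_{2n}\le\sqrt2\sigma_n$, we have

$$\int(1+|v|)^k|H^{(i)}(v)|\,dv\le C_k(4\sigma_n)^i,\qquad\|\Phi^{(i)}\|_\infty\le C(4\sigma_n)^i.\tag{7}$$

We call $X_1,\dots,X_n$ the pilot sample. Let $\hat F_n$ be its empirical CDF and $X_{[j]}$ its $(n/2+j)$-th smallest value. With $j_0=\lfloor n^{2/3}\rfloor$, define

$$a=X_{[0]},\qquad a_\pm=X_{[\pm\lfloor n^{0.51}\rfloor]},\qquad\Omega=[a_-,a_+],$$

$$\hat b=\frac{n(X_{[j_0]}-a)}{j_0},\qquad x(y)=\sqrt n\big(\tfrac12-\hat F_n(y)\big).$$

For $1\le t\le n$ and $y\in\Omega$, the new samples enter through

$$\xi_t=\sqrt n\big(\tfrac12-\mathbb I\{X_{n+t}\le a\}\big),\qquad\zeta_t(y)=\sqrt n\big(\mathbb I\{X_{n+t}\le a\}-\mathbb I\{X_{n+t}\le y\}\big)-x(y).$$

Take $A_t^i$ from Lemma 1, and set $A_t^0=1$, $\rho=n^{-1/2}$ and $U_0=0$. For $j=0,1,2$, let

$$B_{j,t}(y)=\sum_{i=0}^d\frac{A_t^i}{i!\,j!}\,\Phi^{(i+j)}(x(y)),\qquad U_t(y)=(1-\rho)U_{t-1}(y)+B_{2,t}(y)\zeta_t(y).$$

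Finally, define $W_{n+t}=W_n+w_1+\dots+w_t$, where

$$w_t=a_-+\frac{\hat b}{\sqrt n}(\xi_t-A_t^1)+\int_\Omega\Big[B_{0,t}+(B_{1,t}+\rho U_{t-1})\zeta_t\Big]dy.\tag{8}$$

**Notation for the analysis.** The increments are equivariant under increasing affine maps, so we assume $m=0$ and $s=1$. Given $\mathcal F_n$, the means of $\xi_t$ and $\zeta_t(y)$ are

$$z=\sqrt n\big(\tfrac12-F(a)\big),\qquad\varepsilon(y)=\sqrt n\big(F(a)-F(y)\big)-x(y).$$

Let $\bar Q(u)=Q(\frac12+u)$ for $|u|\le\frac14$, and $\bar Q(u)=bu$ otherwise. Define

$$\theta_n=\int\bar Q(v/\sqrt n)J_{\sigma_n}(v)\,dv,\qquad\vartheta_n=2\theta_{2n}-\theta_n=\int\bar Q(v/\sqrt n)H(v)\,dv,$$

$$G(z')=a_-+\int_\Omega\Phi\big(z'+x(y)+\varepsilon(y)\big)dy,\qquad c_i=\frac{G^{(i)}(0)}{i!},\qquad\eta=n^{-(1+\beta)/2}.$$

We write $u\lesssim v$ for $u\le(\log n)^{Cd}v$. The hidden factor is $\exp(O((\log\log n)^2))$.

**Lemma 2** (Pilot sample)**.** *There is an event $\mathcal G$, determined by the pilot sample, with $\mathbb P(\mathcal G^c)\le Ce^{-c\log^2n}$. On $\mathcal G$,*

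$$|z|\le\log n,\qquad|a_\pm|\le3n^{-0.49},\qquad F(a_+)-F(a_-)\le3n^{-0.49},\qquad\sup_\Omega|\varepsilon|\lesssim n^{-0.245},\tag{9}$$

$$\Big|c_0+\frac{bz}{\sqrt n}\Big|\lesssim\eta,\qquad\Big|c_1-\frac{\hat b}{\sqrt n}\Big|\lesssim n^{-1/2-\beta/3},\qquad|c_i|\lesssim\eta\quad(2\le i\le d).\tag{10}$$

*Moreover,*

$$\Big\|\Big(\vartheta_n-\sum_{i=0}^dc_iz^i\Big)\mathbb I_{\mathcal G}\Big\|_2\le\frac{C\eta}{\log^2n}.\tag{11}$$

*Proof.* Let $\mathcal G$ be the event that $|z|\le\log n$ and

$$\big|F(X_{[j]})-F(a)-j/n\big|\le\frac{\sqrt{|j|}\,\log^2n}{n}\qquad\text{for all }|j|\le j_0.$$

Hoeffding's inequality gives $\mathbb P(|z|>y)\le2e^{-2y^2}$. The variable $|F(X_{[j]})-F(a)|$ is distributed as the $|j|$-th smallest of $n$ uniforms. Bernstein's inequality for binomial counts and a union bound give the stated probability. The estimates (9) follow from (2) and the monotonicity of $F$. Applying (2) at $a$ and $X_{[j_0]}$ also gives $|\hat b-b|\lesssim n^{-\beta/3}$.

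Let

$$q(v)=a_-+\int_\Omega\mathbb I\{F(y)<\tfrac12+v/\sqrt n\}\,dy$$

be the quantile function clipped to $\Omega$. We have $z+x(y)+\varepsilon(y)=\sqrt n(\frac12-F(y))$, so Fubini's theorem gives $G(z')=(q*H)(z'-z)$.

On $\mathcal G$, $q(v)=\bar Q(v/\sqrt n)$ for $|v|\le n^{0.01}/2$. Outside this range, $|q(v)|\le6|v|/\sqrt n$ and $(2|v|)^{50}\ge\sqrt n$. Consequently,

$$|q(v)-bv/\sqrt n|\le C\eta(1+|v|)^{51}\qquad\text{for all }v.$$

Convolution with $H$ preserves affine functions. By (7), for all $i\ge0$ and all $z'$ between $0$ and $z$,

$$\Big|\frac{d^i}{dz'^i}\Big(G(z')-\frac{b(z'-z)}{\sqrt n}\Big)\Big|\le C\eta(4\sigma_n)^i(1+|z|)^{51}.$$

Taking $z'=0$ proves (10).

The moment bound in (7), with $i=0$ and large $k$, gives $|G(z)-\vartheta_n|\le Cn^{-2}$. With $D=d+1$, Taylor's theorem gives

$$\Big|G(z)-\sum_{i=0}^dc_iz^i\Big|\le C\eta(1+|z|)^{51}\frac{(4\sigma_n|z|)^D}{D!}.$$

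The tail bound on $z$ implies $\||z|^D\|_4\le2D^{D/2}$. By Cauchy–Schwarz, the right side has $L^2$ norm at most

$$C\eta\big(4e\sigma_n/\sqrt D\big)^D\le C\eta\,16^{-D}\le C\eta/\log^2n.\qquad\square$$

**Lemma 3** (One epoch)**.** *Write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$. There is a function $D_n$ of the pilot sample such that every stopping time $\tau\le n$ of $(\mathcal F_{n+t})_t$ satisfies*

$$\Big|\mathbb E_n\sum_{t\le\tau}(w_t-\vartheta_n)\Big|\le D_n,\qquad\|D_n\|_2\le\frac{Cn^{(1-\beta)/2}}{\log^2n}.\tag{12}$$

*If $\beta=1$, then on $\mathcal G$,*

$$\mathbb E_n\max_{k\le n}\Big|\sum_{t\le k}\Big(w_t-b\big(\tfrac12-\mathbb I\{X_{n+t}\le m\}\big)\Big)\Big|\lesssim n^{0.475}.\tag{13}$$

*Proof.* We first work on $\mathcal G$, with norms conditional on $\mathcal F_n$. Lemma 1 gives $\|\max_{i,t}|A_t^i|\|_4\lesssim n^{0.2}$. Also,

$$\sup_\Omega|\zeta_t|\le\sqrt n\,\mathbb I\{X_{n+t}\in\Omega\}+n^{0.01}.\tag{14}$$

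The discounted count $Z_t=\sum_{t'\le t}(1-\rho)^{t-t'}\mathbb I\{X_{n+t'}\in\Omega\}$ satisfies $\mathbb E_ne^{Z_t}\le\exp(6n^{0.01})$, by (9). Hence $\|\max_tZ_t\|_4\lesssim n^{0.01}$. Together with (7) and (14), this gives

$$\Big\|\sup_{j,t,y}|B_{j,t}(y)|\Big\|_4\lesssim n^{0.2},\qquad\Big\|\sup_{t,y}|U_t(y)|\Big\|_2\lesssim n^{0.71}.\tag{15}$$

Put $\delta_i=\mathbb E_n\sum_{t\le\tau}(A_t^i-z^i)$. Then

$$\mathbb E_n\sum_{t\le\tau}w_t=\mathbb E_n\sum_{t\le\tau}\Big[a_-+\frac{\hat b}{\sqrt n}(z-A_t^1)+\int_\Omega\sum_{j=0}^2B_{j,t}\,\varepsilon^j\Big]-\mathbb E_n\int_\Omega\varepsilon U_\tau\tag{16}$$

$$=\mathbb E_n[\tau]\sum_{i=0}^dc_iz^i+\Big(c_1-\frac{\hat b}{\sqrt n}\Big)\delta_1+\sum_{i=2}^dc_i\delta_i+\mathrm{Rem}.\tag{17}$$

Equation (16) uses optional stopping, including the identity

$$\mathbb E_n[U_\tau]=\varepsilon\,\mathbb E_n\sum_{t\le\tau}B_{2,t}-\rho\,\mathbb E_n\sum_{t\le\tau}U_{t-1}.$$

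Equation (17) expands each $\Phi^{(i)}(x+\varepsilon)$ in $c_i$ to second order in $\varepsilon$. The term $\mathrm{Rem}$ collects the Taylor remainders and the last term of (16). By (7), (9) and (15),

$$|\mathrm{Rem}|\lesssim n^{1+0.2-0.49-0.735}+n^{0.71-0.49-0.245}=2n^{-0.025}.$$

By (6) and (10), using $2^d\le\sqrt{\log n}$,

$$\Big|\Big(c_1-\frac{\hat b}{\sqrt n}\Big)\delta_1\Big|\lesssim n^{0.3-\beta/3}\le n\eta\cdot n^{-1/30},\qquad\sum_{i=2}^d|c_i\delta_i|\lesssim n\eta\,e^{-\sqrt{\log n}/5}.$$

Since $n\eta\ge1$, all three errors are at most $Cn\eta/\log^2n$. Combining them with (11) bounds the contribution of $\mathcal G$ to (12).

For $\mathcal G^c$, let $M=\max_{|j|\le j_0}|X_{[j]}|$. The pathwise bound in Lemma 1 shows that $|w_t|\le n^{Cd}M$ always. If $M>y$, at least $n/4$ pilot samples exceed $y$ in absolute value. Thus $\mathbb P(M>y)\le(16/y)^{n/4}$, and $\|M\|_4\le C$ unconditionally. The contribution of $\mathcal G^c$ to $\|D_n\|_2$ is therefore at most $Cn^{Cd}e^{-c\log^2n}$. This proves (12).

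Now let $\beta=1$, and work conditionally on $\mathcal G$ again. Rewrite (8) as

$$w_t=\frac{b(\xi_t-z)}{\sqrt n}+\frac{(\hat b-b)\xi_t}{\sqrt n}+\int_\Omega(B_{1,t}+\rho U_{t-1})(\zeta_t-\varepsilon)\,dy+E_t.$$

We bound the four terms in turn.

- The first differs from $b(\frac12-\mathbb I\{X_{n+t}\le m\})$ by a martingale difference of variance at most $|z|/\sqrt n$.
- The partial sums of the second have expected maximum $\lesssim n^{1/6}$.
- The third is a martingale difference. By (9), (14) and (15), its second moment is $\lesssim n^{0.42-0.98+0.51}=n^{-0.05}$.
- Replacing $\Phi^{(i)}(x)$ by $\Phi^{(i)}(x+\varepsilon)$ in $B_{0,t}$, and using (9), (10) and (15), gives $\|E_t\|_2\lesssim n^{0.21-0.735}=n^{-0.525}$.

Doob's inequality now gives (13). □

With the three lemmas in hand, we sum over the epochs.

*Proof of Theorem 1.* Assume $\mathbb E[\tau]>0$. For $n$ ranging over the epoch lengths, define

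$$\Psi(t)=\sum_n\vartheta_n\min\{(t-n)^+,n\}.$$

Since $n\vartheta_n=2n\theta_{2n}-n\theta_n$, the sum telescopes. At every epoch boundary $\Psi(n)=n\theta_n-n_0\theta_{n_0}$, and $\Psi$ is linear in between.

By (2) and the evenness of $J$, $|\theta_n|\le C(\sigma_n\sqrt n)^{-1-\beta}$. Hence $|\Psi(t)|\le Cg_\beta(t)$, and (5) gives $\mathbb E|\Psi(\tau)|\le Cg_\beta(\mathbb E\tau)$. Furthermore,

$$\big|\mathbb E[W_\tau-\Psi(\tau)]\big|\le n_0+\sum_n\|D_n\|_2\,\mathbb P(\tau>n)^{1/2}\tag{18}$$

$$\le n_0+C\sum_n\frac{g_\beta(n)\min\{1,\mathbb E\tau/n\}^{1/2}}{(\log n)^{3/2}}\le Cg_\beta(\mathbb E\tau).\tag{19}$$

Inequality (18) applies Lemma 3 on the event $\{\tau>n\}\in\mathcal F_n$, followed by Cauchy–Schwarz. Inequality (19) uses Markov's inequality, (5), and the summability of $(\log n)^{-3/2}$ over powers of two. This proves (3).

By (13), the error within epoch $n$ exceeds $n^{0.48}$ with probability $\lesssim n^{-0.005}$. These probabilities are summable over powers of two. The Borel–Cantelli lemma gives (4). □

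*Proof of Corollary 1.* Fix an arm $i$. Put the rewards of the other arms and the policy's randomisation in $\mathcal F_0$. Then $T_i(N)$ is a bounded stopping time for the rewards of arm $i$.

Theorem 1 bounds the difference by $Cs\big(g_\beta(N)+\sum_ig_\beta(\mathbb E[T_i(N)])\big)$. Apply (5) with $y=N/K$, and use $\sum_i\mathbb E[T_i(N)]=N$. For log-concave arms, apply Proposition 2 to each arm separately. □

### B.4. Proof of Theorem 2

The upper bounds follow from Corollary 1 and Proposition 2. For the lower bound we construct two mixtures of environments and policies. They produce identically distributed observations but different expected pseudo-regrets. Two lemmas are needed.

**Lemma 4** (Test measure)**.** *Let $0\le\beta<1$ and $d\ge1$. There is a finitely supported signed measure $\Lambda$ on $[-\sqrt d/2,\sqrt d/2]$ that annihilates polynomials of degree at most $d+1$ and satisfies*

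$$\int(1+dz^2)e^{2z^2}\,\mathrm d|\Lambda|\le C,\qquad\Big|\int|z|^{1+\beta}\,\mathrm d\Lambda\Big|\ge c\,d^{-(1+\beta)/2}.\tag{20}$$

*Proof.* Take the $d+2$ nodes $t_l\in\{\frac14,\frac12,1^2,2^2,\dots,d^2\}$. The error of Lagrange extrapolation to zero is

$$\Lambda_0f=f(0)-\sum_l\ell_lf(t_l),\qquad\ell_l=\prod_{l'\ne l}\frac{t_{l'}}{t_{l'}-t_l}.$$

It vanishes on polynomials of degree at most $d+1$. The weights at $\frac14$ and $\frac12$ are bounded uniformly in $d$. The weight at $j^2$ has absolute value

$$\frac{2(d!)^2}{(d-j)!\,(d+j)!\,(4j^2-1)(2j^2-1)}\le Cj^{-4}e^{-j^2/(2d)}.$$

For $v>0$, the interpolation error formula gives

$$\Lambda_0\Big[\frac v{t+v}\Big]=\prod_l\frac{t_l}{t_l+v}\ge e^{-8v}.$$

Let $\gamma=(1+\beta)/2<1$. The representation

$$t^\gamma=\frac{\sin\pi\gamma}{\pi}\int_0^\infty\Big(1-\frac v{t+v}\Big)v^{\gamma-1}\,\mathrm dv$$

then shows that $\Lambda_0[t^\gamma]\le-c$. Define $\Lambda$ by splitting the mass of $\Lambda_0$ at each $t$ equally between $z=\pm\sqrt{t/(4d)}$. □

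Let $\xi_1,\dots,\xi_n$ now be i.i.d. signs with mean $\mu$, equipped with their natural filtration. Put $\varphi(\mu)=|\mu|^{1+\beta}$.

**Lemma 5** (Stopped signs)**.** *For every $n\ge1$ there is a finite set $\mathcal M\subset[-\frac14,\frac14]$ with the following property. Suppose that an adapted process $(Z_t)$ and a function $B$ satisfy*

$$\big|\mathbb E_\mu[Z_\tau-\tau\varphi(\mu)]-B(\mu)\big|\le\delta$$

*for all $\mu\in\mathcal M$ and all stopping times $0\le\tau\le n$. Then $\delta\ge cg_\beta(n)$.*

*Proof.* Include $0,\pm\frac14$ in $\mathcal M$. Comparing $\tau=0$ with $\tau=1$ shows that $\varphi$ is within $2\delta$ of an affine function at these points. Hence $\delta\ge1/64$. It remains to treat $\beta<1$ and large $n$.

Let $d=\lceil\log_2\log n\rceil$ and $\bar g=n^{(1-\beta)/2}d^{-(1+\beta)/2}$. Add to $\mathcal M$ the points $\mu=z/\sqrt n$, with $z$ in the support of $\Lambda$. We may assume $\delta\le\bar g$.

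*A chain of processes.* Define

$$u_t(\mu)=\mathbb E_\mu[Z_n\mid\mathcal F_t]-Z_t-(n-t)\varphi(\mu).$$

The values of $\mathbb E_\mu[u_\tau]$ at any two stopping times differ by at most $2\delta$, and $u_n=0$. Compare the two times obtained by postponing $\tau$ to $n$ on $\{u_\tau\le0\}$ and on $\{u_\tau\ge0\}$. This gives

$$\mathbb E_\mu|u_\tau(\mu)|\le2\delta.\tag{21}$$

Since $\xi_t$ takes two values, there is a predictable $a_t(\mu)$ such that

$$u_t-u_{t-1}=a_t(\mu)(\xi_t-\mu)+\varphi(\mu)-\mathbb E_\mu[Z_t-Z_{t-1}\mid\mathcal F_{t-1}].$$

The last term is affine in $\mu$. For $0\le k\le d+1$, with $\mu=z/\sqrt n$, set

$$Y_t^k=\int z^ku_t\,\mathrm d\Lambda,\qquad a_t^k=\int z^ka_t\,\mathrm d\Lambda,\qquad\gamma_k=n\int z^k\varphi\,\mathrm d\Lambda.$$

Integration removes the affine term, so

$$Y_t^k-Y_{t-1}^k=a_t^k\xi_t-\frac{a_t^{k+1}}{\sqrt n}+\frac{\gamma_k}n\qquad(0\le k\le d).\tag{22}$$

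By (20), $|\gamma_0|\ge c\bar g$ and $|\gamma_k|\le Ck!\,\bar g$.

*Localisation.* We work under $\mathbb P_0$. Let $\kappa$ be the first time that $|\xi_1+\dots+\xi_t|\ge2\sqrt n$, capped at $n$. Kolmogorov's inequality gives $\mathbb P_0(\kappa<n)\le1/4$.

Up to time $\kappa$, the likelihood ratio $\mathrm d\mathbb P_0/\mathrm d\mathbb P_\mu$ is at most $e^{3|z|+z^2}$. Hence (20) and (21) give $\mathbb E_0|Y_\tau^k|\le Ck!\,\delta$ for all stopping times $\tau\le\kappa$.

Let $M_t^k$ be the larger of the two possible values of $|Y_t^k|$ given $\mathcal F_{t-1}$. It is predictable, and

$$|a_t^k|\le M_t^k\le2\,\mathbb E_0\big[|Y_t^k|\mid\mathcal F_{t-1}\big].$$

Put $\lambda_k=C'2^kk!$, and let $\tau_k$ be the first $t\ge1$ with $M_t^k>\lambda_k\delta$. Predictability gives

$$\lambda_k\delta\;\mathbb P_0(\tau_k\le\kappa)\le2\,\mathbb E_0|Y^k_{\tau_k\wedge\kappa}|.$$

Choose $C'\ge1$ large enough that $\sum_k\mathbb P_0(\tau_k\le\kappa)\le1/4$, $|Y_0^k|\le\lambda_k\delta$ and $|\gamma_k|\le\lambda_k\bar g$. Then $T=\kappa\wedge\min_k(\tau_k-1)$ is a stopping time with $\mathbb E_0[T]\ge n/2$. Up to time $T$, both $|Y_t^k|$ and $|a_t^k|$ are at most $\lambda_k\delta$.

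*Iteration.* Let $\alpha_k^2=\mathbb E_0\sum_{t\le T}(a_t^k)^2$. Then

$$\alpha_k^2\le\lambda_k^2\delta^2+2\lambda_k\delta\,(\alpha_{k+1}+\lambda_k\bar g)\qquad(k\le d),\tag{23}$$

$$|\gamma_0|/2\le2\lambda_0\delta+\alpha_1.\tag{24}$$

Inequality (23) comes from summing the expected increments of $(Y_t^k)^2$ in (22). Inequality (24) comes from summing those of $Y_t^0$. Both use Cauchy–Schwarz in the form $\mathbb E_0\sum_{t\le T}|a_t^{k+1}|\le\sqrt n\,\alpha_{k+1}$.

Put $y_k=\max\{1,\alpha_k/\bar g\}$. By (23), $y_k^2\le5\lambda_k^2y_{k+1}$, while $y_{d+1}\le\sqrt n\,\lambda_{d+1}$. Since $2^d\ge\log n$,

$$\log y_2\le\sum_{k=2}^d2^{1-k}\log(5\lambda_k^2)+2^{1-d}\log(\sqrt n\,\lambda_{d+1})\le C.$$

Now (23) with $k=1$ gives $\alpha_1\le C\sqrt{\delta\bar g}$. Substituting in (24) yields $c\bar g\le C\delta+C\sqrt{\delta\bar g}$, so $\delta\ge c\bar g$. □

It remains to transfer Lemma 5 to medians and to $K$ arms.

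*Proof of Theorem 2.* Let $n=\lfloor N/K\rfloor$.

*Two mixtures.* There are finitely many pairs $(\mu,\tau)$ in Lemma 5. That lemma bounds from below the sup-norm distance between the vector $(\varphi(\mu)\mathbb E_\mu[\tau])$ and the subspace of vectors $(\mathbb E_\mu[Z_\tau]-B(\mu))$.

By duality, some signed measure on the pairs has total variation one, annihilates this subspace, and integrates the first vector to at least $cg_\beta(n)$. Its total mass is zero. Doubling its positive and negative parts gives probability distributions $\pi_+$ and $\pi_-$ with three properties:

1. They give the same law of $\mu$.
2. They give the same law of the stopped word $(\xi_1,\dots,\xi_\tau)$.
3. Their expectations of $\varphi(\mu)\tau$ differ by at least $cg_\beta(n)$.

By property 2 and Wald's identity, they also give the same expectations of $\tau$ and $\mu\tau$.

*Reward distributions.* Define $Q_0$ by $Q_0(0)=0$ and

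$$Q_0'(u)=\begin{cases}4,&u<1/8,\\ 2-\frac12\operatorname{sgn}(u-\frac12)\,|u-\frac12|^\beta,&1/8<u<7/8,\\ 1/(8(1-u)),&u>7/8.\end{cases}$$

Let $\psi=\mathbb I_{[7/8,1]}-\mathbb I_{[0,1/8]}$. For $|\mu|\le1$, let $F_\mu$ be the law of $Q_0(U)$, where $U$ has density $1+\mu\psi$ on $[0,1]$.

Suppose $|\mu|\le1/4$. The density of $F_\mu$ starts at $(1-\mu)/4\ge1/6$. It is non-decreasing up to and including its jump at $Q_0(7/8)$, after which the hazard rate is constant. Hence $F_\mu\in\mathrm{IHR}(1/6)$.

On $[1/4,3/4]$, the quantile function of $F_\mu$ is $Q_0(u+\mu/8)$. Therefore $F_\mu\in\mathcal P_\beta(6)$, and its median is

$$m(\mu)=m(0)+\frac\mu4-\frac{|\mu/8|^{1+\beta}}{2(1+\beta)}.\tag{25}$$

We also have $F_\mu=\frac{1+\mu}2F_{1}+\frac{1-\mu}2F_{-1}$. A reward can thus be generated by drawing a sign $\xi$ of mean $\mu$ and then sampling from $F_\xi$. A randomised policy built for $F_\mu$ reproduces this joint law by drawing $\xi$ from its conditional distribution given the observed reward. It can therefore implement any stopping rule on the signs.

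*The bandit.* Draw $(\mu_i,\tau_i)$ for $i<K$ independently, either all from $\pi_+$ or all from $\pi_-$. Give arm $i$ the law $F_{\mu_i}$, and give arm $K$ the law $F_0$. The policy plays arms $1,\dots,K-1$ in turn, each until its rule $\tau_i$ stops. It spends the remaining rounds on arm $K$.

By property 1, every benchmark $B(\nu)$ has the same average in the two cases, and so does $m_*$. Given the stopped words, the law of the rewards does not depend on $(\mu_i,\tau_i)$. By property 2, every score $S$ therefore has the same average as well. On the other hand,

$$\overline R_N=N\big(m_*-m(0)\big)-\sum_{i<K}\big(m(\mu_i)-m(0)\big)\tau_i.$$

By (25) and property 3, its two averages differ by at least $c(K-1)g_\beta(n)$. Every design thus errs by at least half this amount on some environment and policy in the support. Rescaling the rewards by $s/6$ and applying (5) completes the proof. □

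## C. Earlier Work and Scope

This section relates Theorems 1 and 2 to known results and credits the ideas used in their proofs.

### C.1. Wald's Identity for Non-linear Statistics

The closest results we know are the extensions of Wald's identity to U-statistics by Chow et al. (1993) and de la Peña & Lai (1997). Aras & Woodroofe (1993) expand the moments of randomly stopped averages. These works start from a statistic that is unbiased at every sufficiently large fixed sample size. For $\beta<1$ the median has no such statistic, since (25) is not a polynomial in $\mu$.

The classical route to quantiles is the representation of Bahadur (1966). Its remainder in $n\hat m_n$ is of order $n^{1/4}$ even for smooth densities (Kiefer, 1967). Bounding that remainder therefore cannot give the constant error in Theorem 1.

For bandits, Shin et al. (2020) determine the sign of the bias of sample means and empirical CDFs under monotone policies, and raise the bias of sample quantiles as an open problem. Our results concern the size of the cumulative bias, for arbitrary policies and arbitrary statistics.

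### C.2. Functional Estimation

Kernel smoothing of the quantile function goes back to Parzen (1979). Pairing polynomial approximation with dual priors is the method of Lepski et al. (1999) and Cai & Low (2011). Jiao et al. (2017) relate approximation theory to bias correction at fixed sample size. The second-order term in (8) follows the correction idea of Birgé & Massart (1995) and Robins et al. (2008). Lemmas 1 and 5 and the cancellation between epochs adapt these tools to arbitrary stopping times.

**Scope of the Results:** The constants, including $n_0$, are very large, so $W_n$ is not a practical estimator as it stands. The lower bound ranges over all pairs of an environment and a policy, as Wald's identity does. It does not exclude a smaller gap for one fixed policy, such as the M-UCB policy of (MB).
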